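# Encouragement under Bad News in Correlated Bandit Games

Claude

*Autonomous unpublished manuscript*

An agent who can watch others experiment may stay with a project at beliefs at which he would abandon it if he were alone. Salomon, Rosenberg and Vieille [1] (see also [2]) study this encouragement effect in a two-player game with correlated exponential bandits and irreversible exit. They find that the direction of the news decides the matter. In particular, if payoffs are observed and the other player's success is bad news, nobody experiments below the one-player cut-off $p_*$.

We determine how much of this conclusion survives with $N$ players, still with observed payoffs and irreversible exit. We require that, after every history, each success be bad news (weakly) for all who are still experimenting. Fix the discount rate $r$ and the success rate $\lambda$, and let the stakes grow, so that $p_*\to0$. Over all such priors, the lowest belief at which a player experiments in equilibrium is
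$$(1+o(1))\;\frac{r+\lambda}{r+\lambda (N-1)\bigl(1-p_*^{1/(N-1)}\bigr)}\;p_*,$$
uniformly in $N\ge 2$. Thus bad news can encourage as soon as there are three players, if their prior chances are allowed to differ. With many players it can divide the cut-off by a factor of order $\log(1/p_*)$, and by no more. This last bound is attained, constant included, by a prior under which all arms are equally likely to be good.

Encouragement was identified by Bolton and Harris [3], and the exponential model is that of Keller, Rady and Cripps [4]. In both, all arms have the same type. Murto and Välimäki [5] study exit by many players with positively correlated types. Klein and Rady [6] study negative correlation with reversible decisions, for two players and for three players with exactly one good arm. Renault, Solan and Vieille [7] obtain a tight bound for a different effect, which arises when two players with a common type conceal their failures. To our knowledge, the extent of encouragement under general bad-news priors has not been determined before.

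## 1 The model

### 1.1 The setup

There are $N=n+1\ge2$ players, labeled $0,\dots,n$. Player $i$ has a risky arm of type $R_i\in\{0,1\}$, where $1$ stands for *Good*. The vector $R$ is drawn from a common prior $\mu$. Given $R$, the success times $\tau_i$ are independent, exponential with parameter $\lambda$ if $R_i=1$, and infinite if $R_i=0$.

Player $i$ chooses a date $\theta_i$ at which to drop out for good if he has not succeeded. He receives $\gamma e^{-r\tau_i}$ if he succeeds first, and $se^{-r\theta_i}$ otherwise, where $r>0$ and $\gamma\lambda/(r+\lambda)>s>0$. He is *searching* at $t$ if $t<\tau_i\wedge\theta_i$. Successes and drop-outs are public. This is the Observed Payoffs scenario of [1], with $N$ players.

Consider a history at date $t$ in which the players in $S$ have succeeded. Put $t_j=t$ if $j$ is searching, and $t_j=\theta_j$ if he has dropped out. The posterior probability of $x\in\{0,1\}^N$ is proportional to
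$$\mu(x)\prod_{j\in S}x_j\prod_{j\notin S}e^{-\lambda t_jx_j}.\tag{1}$$
We write $p_i(t)$ for the posterior probability that $R_i=1$, taken right-continuous in $t$. A success of $j$ moves $p_i$ by $\operatorname{Cov}(R_i,R_j)/p_j$.

**Definition.** The prior $\mu$ is a *bad-news prior* if, at every history for which (1) is defined, $\operatorname{Cov}(R_i,R_j)\le0$ for all distinct searching players $i$ and $j$.

The sign of $\operatorname{Cov}(R_i,R_j)$ is that of the determinant of the $2\times2$ table of $(R_i,R_j)$. Hence:

(S) *Reweighting a law by $e^{-cx_i}$ does not change the sign of $\operatorname{Cov}(R_i,R_j)$.*

In particular, for $N=2$ the definition reduces to $\rho\le0$ in the notation of [1].

### 1.2 Strategies

At date $0$, and after each success or drop-out, every searching player selects a date at which he will drop out if nothing else happens first. This date may depend on the history and on a private randomizing device. There are at most $N$ events, so the play is well defined. Formula (1) remains the posterior if one also conditions on all the devices.

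A strategy is *dominant* if it is a best reply to every profile of the other players. A Nash equilibrium is *admissible* if each player who has a dominant strategy uses one. Admissibility serves only to pin down behavior in our examples. The lower bounds apply to every best reply.

### 1.3 Encouragement

Since $\tau_i$ has hazard rate $\lambda R_i$, the expected payoff of player $i$ is
$$s+\lambda(\gamma-s)\,\mathbf E\int_0^{\tau_i\wedge\theta_i}e^{-rt}\,(R_i-p_*)\,dt,\qquad p_*:=\frac{rs}{\lambda(\gamma-s)}\in(0,1),\tag{2}$$
and $R_i$ may be replaced by $p_i(t)$ in the integral. A best reply therefore never drops out while $p_i>p_*$, since waiting until $p_i\le p_*$ is strictly better. A player who is alone drops out at $p_*$.

We say that player $i$ *experiments below $b$* if $p_i(t)<b$ at some date $t$ at which he is searching. By right-continuity, he then does so during a whole interval. As in Section 2 of [1], encouragement means experimenting below $p_*$.

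## 2 Results

Set
$$h_n(p):=n\bigl(1-p^{1/n}\bigr),\qquad b_N:=\frac{r+\lambda}{r+\lambda h_n(p_*)}\,p_*,\qquad b_\infty:=\Bigl(1+\frac r\lambda\Bigr)\frac{p_*}{\log(1/p_*)} .$$

### 2.1 Arbitrary bad-news priors

We begin with a bound that holds for all stakes. For $N=2$, it is the absence of encouragement found in [1].

**Theorem 1 (Bad news, any stakes)** *Under a bad-news prior, let player $i$ use a best reply to arbitrary strategies of the others. Almost surely, whenever he is searching,*
$$\frac{p_i(t)}{1-p_i(t)}\ \ge\ \frac{r+\lambda}{r+(N-1)\lambda}\cdot\frac{p_*}{1-p_*}.$$

This bound vanishes as $N$ grows. Our main result shows that the true limit does not.

**Theorem 2 (Bad news, high stakes)** *Fix $r,\lambda>0$ and $\varepsilon\in(0,1)$. There is $\bar p>0$ such that the following holds for all $p_*<\bar p$ and all $N\ge2$.*

*(i) Under any bad-news prior, a player who uses a best reply almost surely does not experiment below $(1-\varepsilon)b_N$.*

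*(ii) There is a bad-news prior for which admissible equilibria exist, and in each of them player $0$ almost surely experiments below $(1+\varepsilon)b_N$.*

For fixed $N$, the ratio $b_N/p_*$ tends to $(r+\lambda)/(r+(N-1)\lambda)$ as $p_*\to0$. This is less than $1$ for every $N\ge3$. The reason is that the silence of the others is good news. One silent opponent can at most offset a player's own lack of success, but two can outweigh it.

Compare this with $N$ perfectly correlated arms, where a success is the best possible news. A player who can watch all the arms stops at the belief $p$ that solves $p-p_*+np\lambda(1-p_*)/(r+\lambda)=0$. This belief is asymptotic to $p_*(r+\lambda)/(r+N\lambda)$. For fixed $N$ and high stakes, bad news among $N$ players can thus encourage as much as perfect good news among $N-1$ players. The two cases part when $N$ reaches the order of $\log(1/p_*)$. The good-news cut-off keeps falling to zero, whereas $\inf_Nb_N\sim b_\infty$.

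### 2.2 Identical decision problems

In [1], all arms have the same prior probability of being good, which is not required in Theorem 2(ii). If the number of players is unrestricted, this requirement does not change the answer.

**Theorem 3 (Bad news, equal priors)** *Fix $r,\lambda>0$, $C>1$ and $\varepsilon>0$. For all small enough $p_*$, there are $N$ and a full-support bad-news prior with $\mathbf P(R_i=1)=2p_*$ for every $i$, with the following property. Admissible equilibria exist, and in each of them player $0$ experiments below $Cb_\infty$ with probability at least $1-1/C-\varepsilon$.*

By Theorem 2(i), this probability is zero for $C<1$ and $p_*$ small, whatever the bad-news prior and the equilibrium.

Equal priors cannot be strengthened to exchangeability. Under an exchangeable prior, the players in the searching set $A$ share one belief, whose derivative between successes is $-\lambda\operatorname{Var}(\sum_{j\in A}R_j)/|A|$. With bad news this belief never rises, so (2) rules out encouragement.

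## 3 Proofs

We rescale time so that $\lambda=1$, and put $\beta=1+r$ and $L=\log(1/p_*)$. The function $h_n(p)$ increases with $n$ and decreases with $p$. It satisfies
$$L-\frac{L^2}{2n}\le h_n(p_*)\le L,\qquad h_n(b)\le h_n(p)+\log(p/b)\quad(b\le p).\tag{3}$$
The map $p\mapsto ph_n(p)$ is concave on $[0,1]$ and nondecreasing on $[0,1/e]$.

### 3.1 An auxiliary decision problem

We let player $0$ watch all the other arms forever, as in the problem $\tilde{\mathcal P}$ of [1]. Let $R$ have a bad-news law $\nu$, and put $p=\nu(R_0=1)$. Attach to each arm $j\ge1$ a *clock*, which is a Poisson process of rate $R_j$ whose first point is $\tau_j$. The clocks are independent given $R$. Later points carry no information, but they give the clocks stationary independent increments given $R$.

Let $(\mathcal F_t)$ be the natural filtration of these $n$ clocks. For a stopping time $\theta$, set
$$J_\nu(\theta)=\mathbf E\int_0^\theta e^{-rt}\bigl(R_0e^{-t}-p_*e^{-tR_0}\bigr)dt .\tag{4}$$

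**Lemma 1** *Suppose that $J_\nu(\theta)<0$ for every bad-news prior $\nu$ on $N$ arms with $p<b$, and every stopping time $\theta>0$. Then, under any bad-news prior, a player who uses a best reply almost surely does not experiment below $b$.*

*Proof.* Call this player $0$ and fix a rational date $t$. Condition on the devices and on a history at $t$ in which he is searching with $p_0(t)<b$. Replace the arms of the players who are no longer searching by bad arms. The posterior then becomes a bad-news prior $\nu$.

Let $t+\theta$ be the date at which he would drop out if his own arm never paid. Then $\theta$ is a positive stopping time of the clocks restarted at $t$, and the remaining part of the expectation in (2) is $e^{-rt}J_\nu(\theta)<0$. If such histories had positive probability, dropping out at them would be a profitable deviation. Right-continuity extends the conclusion to all dates. ∎

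Let $\nu_t$ be the law of $R$ given $\mathcal F_t$. It is the posterior (1) when player $0$ drops out at date $0$ and nobody else does. It is again a bad-news prior. Indeed, for two players $j,k\ge1$, a posterior reached from $\nu_t$ is one reached from $\nu$ in which player $0$ has succeeded or dropped out. For the pair $0,j$, use (S) as well.

Write $\operatorname{Cov}_t$ and $\operatorname{Var}_t$ for moments under $\nu_t$, and put $\pi_t=\nu_t(R_0=1)$ and $m_j=\nu_t(R_j=1)$. Let $\varphi$ be a function of $R$ and $X_t=\mathbf E[\varphi\mid\mathcal F_t]$. Between successes, $X_t'=-\sum_{j\ge1}\operatorname{Cov}_t(\varphi,R_j)$. At the success of $j$, which has intensity $m_j$, the process jumps by $\Delta_j=\operatorname{Cov}_t(\varphi,R_j)/m_j$. (Terms with $m_j=0$ are omitted throughout.) Hence, for $\Phi$ of class $C^1$, the process $\Phi(X_t)$ is a martingale plus the time integral of its *drift*
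$$\sum_{j\ge1}m_j\bigl[\Phi(X_t+\Delta_j)-\Phi(X_t)-\Phi'(X_t)\Delta_j\bigr].\tag{5}$$
Note that $\pi_t$ has no upward jumps.

**Proof of Theorem 1.** We apply Lemma 1. The case $p=0$ is trivial, so let $0<p<1$. Since $|\operatorname{Cov}_t(R_0,R_j)|\le\pi_t(1-\pi_t)$, we have
$$\frac{\pi_t}{1-\pi_t}\le e^{nt}\frac p{1-p}.$$
With $G(t)=\mathbf P(\theta>t\mid R_0=1)$, this gives $\mathbf P(\theta>t,R_0=0)\ge(1-p)e^{-nt}G(t)$. Thus
$$J_\nu(\theta)\le(1-p_*)p\int_0^\infty e^{-\beta t}G(t)\,dt-p_*(1-p)\int_0^\infty e^{-(r+n)t}G(t)\,dt .$$
As $G$ is nonincreasing, $\kappa\int_0^\infty e^{-\kappa t}G(t)\,dt$ is nondecreasing in $\kappa$. Therefore
$$J_\nu(\theta)\le\Bigl[(1-p_*)p-\frac{\beta}{r+n}\,p_*(1-p)\Bigr]\int_0^\infty e^{-\beta t}G(t)\,dt.$$
For $\theta>0$, this is negative whenever $p$ violates the stated bound. ∎

### 3.2 The speed of learning from bad news

The process $(\nu_t)$ is a form of the negative-fields localization of Chen and Eldan [8]. Lemma 2 is an inequality of the entropic independence type [9, 8]. Lemma 3 follows the variance conservation argument of [8]. We prove both under our hypothesis, which involves only histories of the game.

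**Lemma 2** *The drift of $\pi_t\log\pi_t$ is at most $\pi_th_n(\pi_t)$. Consequently, if $p>0$, the relative entropy of $\mathbf P(\cdot\mid R_0=1)$ with respect to $\mathbf P$ on $\mathcal F_T$ is at most $Th_n(p)$.*

*Proof.* The value $0$ is absorbing for $\pi_t$ and can be reached only by a jump, so (5) applies to $x\log x$. Since $\nu_t$ is a bad-news prior, it suffices to bound the drift at $t=0$, with $p>0$. We first show that, for $c_1,\dots,c_n\ge0$,
$$\mathbf E\,e^{-\sum_j c_jR_j}\le\prod_j\bigl(1-m_j+m_je^{-c_j}\bigr).\tag{6}$$
Follow the history in which player $0$ drops out at date $0$, player $j$ drops out at $c_j$, and nobody succeeds. For almost every $u<c_j$,
$$p_j'(u)=-\sum_{k:\,c_k>u}\operatorname{Cov}(R_j,R_k)\ge-p_j(u)\bigl(1-p_j(u)\bigr).$$
Hence $p_j(u)\ge m_je^{-u}/(1-m_j+m_je^{-u})$ for $u<c_j$. The logarithmic derivative in $u$ of $\mathbf E\,e^{-\sum_j(u\wedge c_j)R_j}$ is $-\sum_{j:\,c_j>u}p_j(u)$. Integration gives (6).

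Let $q_j=\nu(R_j=1\mid R_0=1)$, so that $q_j\le m_j$. Put
$$w_j=q_j\log(m_j/q_j)\ge0,\qquad d_j=m_j-q_j-w_j\in[0,1],$$
with $w_j=0$ if $q_j=0$. A success of $j$ multiplies $\pi$ by $q_j/m_j$, so the drift (5) equals $p\sum_jd_j$.

By Jensen's inequality, the left side of (6) is at least $p\,e^{-\sum_jc_jq_j}$. Take $c_j=\log(m_j/q_j)$, letting $c_j\to\infty$ if $q_j=0$. We obtain
$$p\le\prod_j(1-d_j-w_j)e^{w_j}\le\prod_j(1-d_j)\le\Bigl(1-\frac1n\sum_jd_j\Bigr)^n,$$
where the middle step holds because $(1-d-w)e^w$ is nonincreasing in $w\ge0$. Thus $\sum_jd_j\le h_n(p)$.

Finally, the relative entropy equals $(\mathbf E[\pi_T\log\pi_T]-p\log p)/p$, and $\mathbf E[\pi_th_n(\pi_t)]\le ph_n(p)$ by concavity. ∎

**Lemma 3** *If $f$ is bounded and $\mathcal F_T$-measurable, then $\operatorname{Var}\mathbf E[f\mid R]\le2T\operatorname{Var}f$.*

*Proof.* The covariance matrix $\Sigma$ of $(R_1,\dots,R_n)$ under $\nu_t$ has nonpositive entries off the diagonal. Writing $|v|$ for the vector $(|v_j|)$, we get
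$$v^\top\Sigma v\le v^\top\Sigma v+|v|^\top\Sigma|v|\le2\sum_jm_jv_j^2 .$$
Let $\varphi=\mathbf E[f\mid R]$. By (5), the drift of $X_t^2$ is $V=\sum_jm_j\Delta_j^2$, and
$$V=\operatorname{Cov}_t\Bigl(\varphi,\sum_j\Delta_jR_j\Bigr)\le(2V\operatorname{Var}_t\varphi)^{1/2}.$$
So $V\le2\operatorname{Var}_t\varphi$, and therefore $\operatorname{Var}X_T\le2T\operatorname{Var}\varphi$. The lemma follows from
$$\operatorname{Var}\varphi=\operatorname{Cov}(f,\varphi)=\operatorname{Cov}(f,X_T)\le(2T\operatorname{Var}f\,\operatorname{Var}\varphi)^{1/2}.\qquad∎$$

### 3.3 The lower bound

The next lemma is the source of the sharp constant. It shows that a rule which retains a good arm with probability $\alpha$ must spend about $\alpha/h_n(p)$ units of time on average, or more. The idea of restarting a stopping rule at every date comes from change-point detection (Lorden [10]). The moment estimate is in the manner of Khas'minskii [11].

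**Lemma 4** *Given $\varepsilon>0$, choose $M>0$ with $M/\varepsilon+3\le e^{\varepsilon M}$, and let $H_0=M^3e^{M/(2\varepsilon)}/(2\varepsilon^2)$. Let $p>0$, $h\ge\max(H_0,h_n(p))$ and $T=M/h$. Then every stopping time $\theta$ satisfies*
$$\mathbf P(\theta>T\mid R_0=1)\le h\,\mathbf E[\theta\wedge T]+3\varepsilon .$$

*Proof.* Let $\alpha$ denote the left side, and put $a=\mathbf E[\theta\wedge T]$ and $a(R)=\mathbf E[\theta\wedge T\mid R]$. Let $\theta^u$ be the rule $\theta$ applied to the clocks restarted at date $u$. Consider the $\mathcal F_T$-measurable variable
$$Y=\int_0^T\mathbf 1\{\theta^u>T-u\}\,du .$$
By stationarity, $\mathbf E[Y\mid R_0=1]=\mathbf E[\theta\wedge T\mid R_0=1]\ge\alpha T$.

Take $0<u_1<\dots<u_\ell<u_{\ell+1}=T$. If $\theta^{u_i}>T-u_i$, then $\theta^{u_i}>u_{i+1}-u_i$. The latter events depend on disjoint time intervals, so they are independent given $R$. Hence
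$$\frac{\mathbf E[Y^\ell\mid R]}{\ell!}\le\int_{0<u_1<\dots<u_\ell<T}\ \prod_{i=1}^\ell\mathbf P(\theta>u_{i+1}-u_i\mid R)\,du\le a(R)^\ell .$$

Set $\delta=\varepsilon/h$ and $\kappa=1/(a+2\delta)$. On the event $\{a(R)\le a+\delta\}$, summing over $\ell$ gives
$$\mathbf E[e^{\kappa Y}\mid R]\le\frac{a+2\delta}{\delta}\le\frac M\varepsilon+2 .$$
By Lemma 3, $\operatorname{Var}a(R)\le T^3/2$. By Chebyshev's inequality, the complementary event has probability at most $M^3/(2\varepsilon^2h)$. Since $\kappa Y\le M/(2\varepsilon)$, it contributes at most $H_0/h\le1$ to $\mathbf E\,e^{\kappa Y}$. Thus $\mathbf E\,e^{\kappa Y}\le e^{\varepsilon M}$.

We now use the entropy inequality $\mathbf E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbf E_Pe^f$, with $f=\kappa Y$. Together with Lemma 2, it gives $\kappa\alpha T\le(1+\varepsilon)M$. That is, $\alpha/(1+\varepsilon)\le ha+2\varepsilon$. Since $\alpha\le1$, the lemma follows. ∎

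Because of its additive error, Lemma 4 shows only that experimenting at a low belief is worth little. We next deduce that it is strictly harmful at a slightly lower belief.

**Lemma 5** *For each $\eta\in(0,1)$ there is $H_1$, depending only on $\eta$ and $r$, with the following property. Let $0<b\le1/e$, $h\ge\max(H_1,h_n(b))$ and $bh\le(1-\eta)\beta p_*$. Then $J_\nu(\theta)<0$ for every bad-news prior $\nu$ with $p\le(1-\eta)b$ and every stopping time $\theta>0$.*

*Proof.* Take $M$ and $H_0$ from Lemma 4 with $\varepsilon=\eta^2/(32\beta)$, and let $H_1=\max(H_0,2\beta,M/\varepsilon)$. Then $T=M/h\le\varepsilon$, $e^{-\beta T}\ge1-\eta$ and $b\le p_*/2$. By (4),
$$J_\nu(\theta)\le\bar J_\nu(\theta):=\mathbf E\int_0^\theta e^{-\beta t}(\pi_t-p_*)\,dt .$$

*Step 1: the case $p=b$.* With $a=\mathbf E[\theta\wedge T]$, Lemma 4 gives
$$\bar J_\nu(\theta)\le b\Bigl(T+\frac{ha+3\varepsilon}{\beta}\Bigr)-(1-\eta)p_*a\le4\varepsilon b .\tag{7}$$

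*Step 2: the case $p\le b':=(1-\eta)b$.* Let $\Phi=0$ on $[0,b']$, and
$$\Phi(x)=\frac1{4\beta}\Bigl(x\log\frac x{b'}-x+b'\Bigr)\qquad(x\ge b').$$
This function is nonnegative and of class $C^1$, and $\Phi(b)\ge b\eta^2/(8\beta)=4\varepsilon b$. Moreover, $(x\log x)/(4\beta)-\Phi(x)$ is convex. By (5) and Lemma 2, as long as $\pi_t\le b$, the drift of $\Phi(\pi_t)$ is at most
$$\frac{\pi_th_n(\pi_t)}{4\beta}\le\frac{b\,h_n(b)}{4\beta}\le\frac{p_*}4 .$$

Let $\sigma=\inf\{t:\pi_t\ge b\}$, $\zeta=\theta\wedge\sigma$ and $I=\mathbf E\int_0^\zeta e^{-\beta t}dt$. Then $I>0$. Since $\Phi(\pi_0)=0$ and $\Phi\ge0$, we have $\mathbf E[e^{-\beta\zeta}\Phi(\pi_\zeta)]\le p_*I/4$.

There are no upward jumps, so $\pi_\sigma=b$ when $\sigma<\infty$. On $\{\theta>\sigma\}$ we may therefore apply (7) to the bad-news prior $\nu_\sigma$. It bounds the continuation value of $\bar J$ by $\Phi(\pi_\sigma)$. Before $\zeta$ we have $\pi_t-p_*\le-p_*/2$. Hence
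$$\bar J_\nu(\theta)\le-\frac{p_*}2I+\mathbf E\bigl[e^{-\beta\zeta}\Phi(\pi_\zeta)\bigr]\le-\frac{p_*}4I<0.\qquad∎$$

**Proof of Theorem 2(i).** Let $\eta=\varepsilon/3$, $H=h_n(p_*)$ and $b=(1-2\eta)\beta p_*/H$. By (3), there is $H_2$, depending only on $\eta$ and $r$, such that $H\ge H_2$ implies $b\le p_*\le1/e$ and
$$H_1\le h_n(b)\le H+\log\frac{H}{(1-2\eta)\beta}\le\frac{1-\eta}{1-2\eta}\,H .$$
In that case Lemma 5 applies with $h=h_n(b)$. By Lemma 1, no best reply experiments below $(1-\eta)b$, which is at least $(1-\varepsilon)b_N$.

Suppose instead that $H<H_2$. Fix an integer $n_1>H_2$. For $p_*$ small we have $h_{n_1}(p_*)>H_2$, so $n<n_1$. Theorem 1 excludes experimenting below $\beta p_*/(r+n)$. For each of the finitely many $n<n_1$, the ratio of this number to $b_N$ tends to $1$ as $p_*\to0$. ∎

### 3.4 The examples

All our examples come from one family, a negated version of the noisy-OR gate (Pearl [12]). Fix $0\le k\le n$, $m,c\in(0,1)$ and $z\in[0,1)$. Arms $1,\dots,k$ are independent, and each is good with probability $m$. Arms $k+1,\dots,n$ are bad. Finally,
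$$\mathbf P(R_0=1\mid R_1,\dots,R_n)=c\,z^{R_1+\dots+R_k},\qquad 0^0=1.\tag{8}$$
One may think that each viable rival project independently makes project $0$ obsolete with probability $1-z$. Let
$$m(t)=\frac{me^{-t}}{1-m+me^{-t}}\ \ge\ me^{-t}.$$

**Lemma 6** *The prior (8) is a bad-news prior. For each $j\ge1$, dropping out as soon as $p_j\le p_*$ is dominant, and any best reply to any profile almost surely does so. As long as player $0$ has not succeeded, every searching player $j\in\{1,\dots,k\}$ has $p_j(t)\ge m(t)$. An admissible equilibrium exists.*

*Proof.* The claims about $j>k$ are trivial. Fix a history. For $1\le j\le k$, let $\hat m_j=1$ if $j$ has succeeded, and $\hat m_j=m(t_j)$ otherwise. With respect to the product of the Bernoulli laws with means $\hat m_j$, the posterior of $(R_1,\dots,R_k)$ has density proportional to
$$z^{\sum_jx_j}\ \text{ if player $0$ has succeeded},\qquad 1-c(1-e^{-t_0})z^{\sum_jx_j}\ \text{ otherwise}.\tag{9}$$
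In the first case the arms are independent. The belief of a searching player is then either zero or strictly decreasing.

Consider the second case. Put $f_0=1-e^{-t_0}$ and $f_j=1-(1-z)\hat m_j$. Products below run over indices in $\{0,\dots,k\}$. For searching players $i,j\ge1$, let $v=c\prod_{l\ne i,j}f_l$. Their covariance has the sign of
$$(1-v)(1-vz^2)-(1-vz)^2=-v(1-z)^2\le0 .$$
For the pair $0,j$, property (S) lets us take $t_0=0$. Then $\mathbf P(R_0=1\mid R_j=1)=z\,\mathbf P(R_0=1\mid R_j=0)$, so this covariance is also nonpositive. Thus (8) is a bad-news prior.

Still in the second case, let $j\ge1$ be searching and let $w=c\prod_{l\ne j}f_l$. Then
$$\frac{p_j(t)}{1-p_j(t)}=\frac{m(t)}{1-m(t)}\cdot\frac{1-zw}{1-w},\tag{10}$$
which gives $p_j(t)\ge m(t)$. Between events, $0\le f_l'\le1-f_l$ for every $l$. Hence
$$0\le w'\le c\sum_{l\ne j}(1-f_l)\prod_{i\ne j,l}f_i\le c\Bigl(1-\prod_{l\ne j}f_l\Bigr)<1-w .$$
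The logarithmic derivative of (10) is therefore at most $-1+w'/(1-w)<0$.

So, whatever the others do, $p_j$ strictly decreases as long as it is positive and $j$ is searching. The integrand $p_j-p_*$ in (2) is positive before the first date at which $p_j\le p_*$, and negative after it. This proves the claims about player $j$.

Against these cut-off strategies, player $0$ has a best reply, by backward induction on the number of searching players. Indeed, after each event his payoff is continuous in his planned date up to the next scheduled drop-out (possibly $+\infty$), and constant beyond it. He may use a dominant strategy if he has one. This gives an admissible equilibrium. ∎

By Lemma 6, in any admissible equilibrium the players $j\ge1$ follow the cut-off rule, even if player $0$ deviates. To show that player $0$ does not drop out at a given history, it thus suffices to exhibit one feasible continuation with $J>0$.

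**Proof of Theorem 2(ii).** Take any sequence of pairs $(p_*,n)$ with $p_*\to0$. It suffices to prove the claim along a subsequence. Let
$$k=\min(n,\lceil L^2\rceil),\qquad H=h_k(p_*),\qquad p=\Bigl(1+\frac\varepsilon2\Bigr)\frac{\beta p_*}{r+H}.$$
By (3), $H/h_n(p_*)\to1$, so eventually $p<(1+\varepsilon)b_N$.

If $p\ge p_*$, make all the other arms bad and give player $0$ a prior slightly above $p_*$. He then experiments below $(1+\varepsilon)b_N$.

If $p<p_*$, use (8) with $z=0$, $m=1-p_*^{1/k}$ and $c=p/p_*$. Then $\mathbf P(R_0=1)=p$ and $km=H$. Fix $T$ with $(1+\varepsilon/2)(1-e^{-\beta T})>1$. Since $m\ge(1-p_*)/\lceil L^2\rceil$, eventually $m(T)>p_*$. By Lemma 6, none of the players $1,\dots,k$ drops out before $T$, unless player $0$ succeeds.

Player $0$ can therefore use the rule $\theta=\min(T,\tau_1,\dots,\tau_k)$. If his arm is good, then $\theta=T$. By (4),
$$J(\theta)\ge p\,\frac{1-e^{-\beta T}}\beta-p_*D,\qquad D=\int_0^Te^{-rt}(1-m+me^{-t})^k\,dt .$$
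Along a subsequence, either $k$ is constant or $k\to\infty$.

- If $k$ is constant, then $m\to1$, $H\to k$ and $D\to\int_0^Te^{-(r+k)t}dt$.
- If $k\to\infty$, then $H\to\infty$ and $D\le\int_0^Te^{-H(1-e^{-t})}dt=(1+o(1))/H$.

In both cases $D\le(1+o(1))/(r+H)$. Hence, eventually,
$$J(\theta)\ge\frac{p_*}{r+H}\Bigl[\Bigl(1+\frac\varepsilon2\Bigr)(1-e^{-\beta T})-1-o(1)\Bigr]>0 .$$
In every admissible equilibrium, player $0$ is thus almost surely searching at date $0$, with belief $p<(1+\varepsilon)b_N$. ∎

**Proof of Theorem 3.** Choose $y>1$ and $u>0$ with $ye^u<C$ and $e^{-u}<1/C+\varepsilon$. Choose $T$ with $y(1-e^{-\beta T})>1$. Let $m=2p_*$, and let $n$ be the largest integer with $(1-m)^n>m$, so that $nm\sim L$. Use (8) with
$$k=n,\qquad z=\frac{y\beta}{2L},\qquad c=\frac m{(1-(1-z)m)^n}.$$
For $p_*$ small, $c$ and $z$ lie in $(0,1)$, so the prior has full support. Every arm is good with probability $m$, and $zm=yb_\infty$.

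Fix an admissible equilibrium, and let $\sigma=\min_{j\ge1}\tau_j$. The event $E=\{\sigma\le u/L,\ R_0=0\}$ has probability at least
$$1-(1-m+me^{-u/L})^n-m\ \longrightarrow\ 1-e^{-u}>1-1/C-\varepsilon .$$
We show that player $0$ experiments below $Cb_\infty$ almost surely on $E$. All estimates below are uniform in $\sigma\le u/L$.

*Before the first success.* As long as player $0$ is searching and nobody has dropped out, $e^{-t}\pi_t\le p_0(t)\le\pi_t$. For $t<\sigma$ we have $\pi_t=c(1-(1-z)m(t))^n\ge m$. Together with Lemma 6, this shows that on $E$ all beliefs are at least $me^{-t}>p_*$ before $\sigma$. So nobody drops out before $\sigma$.

*At the first success.* We have
$$\frac{\pi_\sigma}{zm}=\frac{(1-(1-z)m(\sigma))^{n-1}}{(1-(1-z)m)^n}.$$
Since $0\le m-m(\sigma)\le m\sigma$, this ratio lies between $1$ and $(1-m)^{-1}\exp\bigl(nm\sigma/(1-m)\bigr)\le e^u+o(1)$. Therefore
$$(1-o(1))\,yb_\infty\le p_0(\sigma)<Cb_\infty .$$

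*After the first success.* It remains to show that player $0$ stays at such a history. Let $\delta=L^{-1/2}$. Consider the plan of dropping out at the next success of another player if it comes by $\sigma+\delta$, and at $\sigma+T$ otherwise. As $\sigma+\delta<\log2$, no other player drops out by $\sigma+\delta$ unless player $0$ succeeds.

Given the history at $\sigma$ and $R_0=1$, each of the $n-1$ remaining arms is good with probability at most $zm/(1-m)$, by (9). The plan then stops early with probability at most $n\delta zm/(1-m)=O(\delta)$.

Given the history alone, (9) shows that the law of these arms has density at most $e^\sigma$ with respect to the product law with means $m(\sigma)$. Put $H'=(n-1)m(\sigma)(1-\delta)$, so that $H'\sim L$. For $t\le\delta$, the probability that none of these arms succeeds within $t$ is at most $e^\sigma e^{-H't}$. The expected duration of the plan is thus at most
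$$e^\sigma\Bigl(\frac1{H'}+Te^{-H'\delta}\Bigr)=\frac{1+o(1)}L .$$
By (4), the plan yields
$$J\ge(1-o(1))\,yb_\infty\frac{1-e^{-\beta T}}\beta-(1+o(1))\frac{p_*}L=\frac{p_*}L\Bigl[y(1-e^{-\beta T})-1-o(1)\Bigr]>0 .$$
Hence, almost surely on $E$, player $0$ is still searching at $\sigma$, with a belief below $Cb_\infty$. ∎
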